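\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\eq}{\triangleq}
\newcommand{\x}{{\textbf{\textit{x}}}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\NT}{N_{\mathrm{Thr}}}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\begin{center}
{\Large\bf When Do Threshold Disjunctive Codes Beat Individual Testing?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

{\bf Abstract.}\quad
A threshold disjunctive $s$-code prescribes $N$ non-adaptive group tests on $t$ elements
so that the number of positive responses exceeds a fixed threshold exactly when
more than $s$ elements are defective. Testing the elements one by one does this with $N=t$.
We ask how large $t$ must be before grouping saves tests.
We prove that no test can be saved for $t\le\alpha s^3$, and that at most
$t^2/(\beta s^3\ln s)$ tests can be saved for any $t$, where $\alpha,\beta>0$ are absolute constants.
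No assumption is made on the weights of the codewords or the sizes of the groups.
Together with random coding, this shows that the least $t$ at which a fixed fraction of the tests
can be saved has the exact order $s^3\ln s$, and that for $t$ bounded by a fixed power of $s$
the minimal length has the exact order $\min\{t,\,s^3\ln s\}$.
The least $t$ at which a single test can be saved is determined up to a factor $O(\ln s)$.
For ordinary disjunctive codes both break-even points have order $s^2$.

\section{Notations, Definitions and Statement of the Problem}

Let $2\le s<t$ and $[t]\eq\{1,\dots,t\}$. A \textit{code} of length $N$ and size $t$ is a binary
matrix $X=\|x_i(c)\|$, $i\in[N]$, $c\in[t]$. Its rows are tests and its columns $\x(c)$ are codewords.
For $S\subset[t]$ put
$$
z_i(S)\eq\prod_{c\in S}(1-x_i(c)),\qquad Z(S)\eq\sum_{i=1}^N z_i(S).
$$
We say that $S$ \textit{covers} row $i$ if $z_i(S)=0$. If $S$ is the set of defectives, then the
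number of positive responses is $N-Z(S)$.

\textbf{Definition 1.}~\cite{dvps}.\quad
We call $X$ a \textit{threshold disjunctive $s$-code} (briefly, a \textit{threshold $s$-code})
with threshold $T$ if, for $Z^*\eq N-T$,
\begin{equation}\label{def}
Z(S)\ge Z^*\ \text{ whenever }|S|\le s,\qquad Z(S)<Z^*\ \text{ whenever }|S|\ge s+1 .
\end{equation}

Condition~\eqref{def} implies that $X$ is a \textit{disjunctive $s$-code}~\cite{ks}:
the ones of a codeword cannot be covered by $s$ or fewer other codewords.

Let $\NT(t,s)$ be the minimal length of a threshold $s$-code of size $t$, over all thresholds.
The identity matrix, i.e., individual testing, gives $\NT(t,s)\le t$.
The paper~\cite{dvps} studies the rate of these codes for fixed $s$ and $t\to\infty$. It proves a lower
bound of order $s^{-3}$ and conjectures an upper bound of order $s^{-3}\log s$.
It also builds threshold codes from Reed--Solomon codes. All of those have $N>s^4/4$, and the first two in
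its Table~1, with $(t,N)=(121,132)$ and $(289,306)$, are longer than the identity matrix.
This raises the question of where threshold codes start to be useful.

\textbf{Definition 2.}\quad
For $0<\varepsilon<1$, the \textit{break-even points} are
$$
t^*(s)\eq\min\{t>s:\NT(t,s)<t\},\qquad
t^*_\varepsilon(s)\eq\min\{t>s:\NT(t,s)\le(1-\varepsilon)t\}.
$$

\textbf{Remark 1.}
For ordinary disjunctive codes this is a problem of Erd\H{o}s, Frankl and F\"uredi~\cite{eff}.
Bassalygo (see~\cite{dr}) showed that $N<t$ forces $N\ge\binom{s+2}{2}$.
After the improvements in~\cite{sg,hl}, Hu and Zhang~\cite{hz} obtained $N\ge(s+1)^2$,
which is attained when $s+1$ is a prime power.
The Kautz--Singleton codes~\cite{ks} have length $O(s^2)$ for every $t$ bounded by a fixed power of $s$.
So in this range the disjunctive property alone cannot give a lower bound of order greater than $s^2$,
and we know of no stronger earlier bound for general threshold codes.
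The papers~\cite{dec,hyp} treat threshold decisions with a positive probability of error.

\textbf{Remark 2.}
Our proofs use three known ideas. The removal of rows of weight one is Bassalygo's argument.
The comparison of the trace and the Frobenius norm of a Gram matrix is due to Welch~\cite{welch}.
It gives the nearest linear analogue of our Theorem~2, namely the lower bound of order $s/\delta^2$
on the number of rows of a wide matrix with restricted isometry constant $\delta$~\cite[Ch.~6]{fr}.
Linear dependences between codewords are also the starting point of~\cite{hz}, which uses them differently.

\medskip
Section~2 contains a standard random construction, and Section~3 prepares the lower bounds.
The main results are Theorem~2 in Section~4 and Theorem~3 in Section~5. For fixed $\varepsilon$ and
$s\to\infty$, the three theorems give
\begin{equation}\label{main}
\alpha s^3<t^*(s)\le\frac{25+o(1)}{4}\,s^3\ln s,\qquad
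\beta\varepsilon\, s^3\ln s\le t^*_\varepsilon(s)\le\frac{25+o(1)}{4(1-\varepsilon)}\,s^3\ln s .
\end{equation}

\section{Random Coding Bound}

The following is a finite-length form of random coding. It is the usual existence proof for
lossless expanders (cf.~\cite{bgiks}).

\medskip
\textbf{Theorem 1.}\quad
\textit{For all $2\le s<t$,}
$$
\NT(t,s)\le5\binom{s+1}{2}\left\lceil\frac54(s+1)\ln\frac{et}{s+1}\right\rceil .
$$

\textbf{Proof.}\quad
Let $q\eq5\binom{s+1}2$ and let $w$ be the last factor above. Take $w$ blocks of $q$ rows, and give
each codeword a single one in each block, uniformly and independently. Put $T=sw$.
Any $s$ codewords cover at most $T$ rows. A fixed set of $s+1$ codewords covers $(s+1)w-Y$ rows,
where $Y$ counts the ones that fall in a row already used. A one of the $(j+1)$-th codeword does so with
conditional probability at most $j/q$. Hence $\E\,5^Y\le e^{0.8w}$ and $\Pr\{Y\ge w\}<e^{-0.8w}$.
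Since $\binom{t}{s+1}\le e^{0.8w}$, with positive probability $Y<w$ for all $(s+1)$-sets.
$\quad\square$

\section{Random Collections of Defectives}

Below, $C$ denotes absolute constants that may change from line to line, and
$y_\pm\eq\max\{\pm y,0\}$. For a vector $\Lambda\ge0$ on $[t]$ write
$$
\Lambda_i\eq\sum_c\Lambda(c)x_i(c),\qquad\Lambda(A)\eq\sum_{c\in A}\Lambda(c),\qquad
|\Lambda|\eq\Lambda([t]).
$$
The Euclidean norm is $\|\cdot\|$. The uniform distribution on $[t]$ is $\mu$, and
$p_i\eq\mu_i$ is the density of row~$i$.

To \textit{shorten} a code by a set $A$, $|A|\le s-2$, is to delete the columns of $A$ and the rows
that they cover. The result is a threshold $(s-|A|)$-code. At least $|A|$ rows are deleted, so $t-N$
does not decrease.

\medskip
\textbf{Lemma 1.}\quad
\textit{Let $s_0$ be large and $s\eq\lfloor s_0/100\rfloor$. A threshold $s_0$-code with $N_0<t_0$ and
$2s_0\le t_0\le s_0^4$ can be shortened to a threshold $s$-code of size $t\ge t_0/2$ in which}
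\begin{equation}\label{sparse}
\max_ip_i\le\frac{10\ln s}{s},\qquad\sum_ip_i^2\le\frac{16\,t}{s^2}.
\end{equation}

\textbf{Proof.}\quad
Shorten by a set of $s_0-s$ elements that contains $s$ independent uniform ones.
A row of density $p$ survives with probability at most $e^{-sp}$. With probability $1-o(1)$, no row with
$p>5\ln s/s$ survives. Since $p^2e^{-sp}\le s^{-2}$, with probability at least $1/2$ the sum of $p^2$ over
the surviving rows is at most $2N_0/s^2$. Deleting the columns at most doubles the densities.
$\quad\square$

\medskip
\textbf{Lemma 2.}\quad
\textit{In a threshold $s$-code, let $|A|\le s$, and let each of the distributions
$\rho=\rho^1,\dots,\rho^m$ satisfy $\max_i\rho_i\le1/2$ and $\|\rho\|+\rho(A)\le1/(20s)$. Put
$F\eq\sum_iz_i(A)\prod_{j=1}^m(1-\rho^j_i)$.
Then $F\ge Z^*$ if $|A|+m\le s$, and $F\le Z^*$ if $|A|+m\ge s+2$.}

\textbf{Proof.}\quad
We have $F=\E Z(A\cup\{c_1,\dots,c_m\})$ for independent $c_j\sim\rho^j$. This gives the first claim.
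For the second we may assume $|A|+m=s+2$. Put
$$
S\eq A\cup\{c_1,\dots,c_{m-1}\},\qquad r\eq s+1-|S|,\qquad G\eq\sum_iz_i(S)\rho^m_i,
$$
so that $F=\E Z(S)-\E G$. Complete $S$ to an $(s+1)$-set by $r$ draws from $\rho^m$, each conditioned to be new.
A set of at most $s$ elements has mass at most $1/2$, so each draw lowers $Z$ by at most $2G$ on average.
Thus $Z(S)\le Z^*+2rG$.

The number $r$ is at most the number of the events $\{c_j\in A\}$ and $\{c_j=c_l\}$, with indices below $m$,
that occur. Their probabilities sum to at most $\frac{s+1}{20s}+\binom{s+1}2\frac1{400s^2}\le\frac18$.
For one such event, omit from $S$ the one or two variables involved. Then $G$ does not decrease, it becomes
independent of the event, and its mean grows by a factor of at most $4$.
Hence $\E\,rG\le\E G/2$, and $F\le Z^*$.
$\quad\square$

\medskip
We now perturb the distribution of some of the random defectives. Let $s\ge4$ and
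$b\eq\lfloor s/4\rfloor$. Take a set $A$, a distribution $\nu$ and integers $k\ge0$, $n\ge s/2$ with
$s-3\le|A|+k+n\le s$. Assume that both $\rho=\mu$ and $\rho=\nu$ satisfy
$\max_i\rho_i\le1/10$ and $\|\rho\|+\rho(A)\le1/(40s)$. Define
\begin{equation}\label{VgD}
V_i\eq z_i(A)(1-p_i)^k(1-\nu_i)^n,\qquad g\eq\sum_i\frac{V_i\nu_i}{1-\nu_i},\qquad
D(c)\eq\sum_i\frac{V_i\,(x_i(c)-\nu_i)}{1-\nu_i}.
\end{equation}
Thus $g+D(c)$ is the mean number of positive responses that $c$ adds to those of $A$, of $k$ elements drawn
from $\mu$ and of $n-1$ elements drawn from $\nu$. The $\nu$-mean of $D$ is zero, and $g>0$ by the
disjunctive property. For $\Lambda\ge0$ put
$$
[\Lambda]_A\eq|\Lambda|+s\|\Lambda\|+s\Lambda(A),\qquad
\delta_i\eq b\,\frac{\Lambda_i-|\Lambda|\nu_i}{1-\nu_i},
$$
and note that $\sum_iV_i\delta_i=b\sum_c\Lambda(c)D(c)$.

\medskip
\textbf{Lemma 3.}\quad
\textit{Under these assumptions, if $[\Lambda]_A\le1/40$, then}
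\begin{align*}
&\text{(a)}\ \ \sum V_i\delta_i\ge-Cg,&
&\text{(b)}\ \ \sum V_i(\delta_i)_-^2\le Cg,\\
&\text{(c)}\ \ \sum V_i\delta_i\le Cg+\sum V_i(\delta_i-2)_+,&
&\text{(d)}\ \ \sum V_i(\delta_i-1)_+\le Cg+\sum V_i\delta_i .
\end{align*}

\textbf{Proof.}\quad
Let $\rho\eq(1-|\Lambda|)\nu+\Lambda$,
$\;\xi_i\eq\big(\frac{1-\rho_i}{1-\nu_i}\big)^b=(1-\delta_i/b)^b$ and $\zeta_i\eq(1-\nu_i)^5\ge1/2$.
Apply Lemma~2 with $jb$ copies of $\nu$ replaced by $\rho$, with and without five further copies of $\nu$:
$$
\sum V_i\xi_i^j\zeta_i\le Z^*\le\sum V_i\xi_i^j,\qquad j=0,1,2.
$$
Also $\sum V_i(1-\zeta_i)\le5g$. Therefore
$$
\sum V_i\zeta_i(\xi_i-\zeta_i^{-1})^2\le-Z^*+\sum V_i\zeta_i^{-1}
\le\sum V_i(\zeta_i^{-1}-\zeta_i)\le Cg,
$$
and so $\sum V_i(\xi_i-1)^2\le Cg$. Using $\xi_i\le2+(\xi_i-1)^2$, we get
$$
-5g\le\sum V_i(\xi_i-1)\le\sum V_i\xi_i(1-\zeta_i)\le Cg .
$$
All four claims now follow from
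$$
\max\{0,\delta_i-1\}\le\xi_i-1+\delta_i\le4(\xi_i-1)^2+(\delta_i-2)_+ .
$$
The left inequality is Bernoulli's inequality together with $\xi_i\ge0$.
For the right one, use $\xi_i-1\ge1$ when $\delta_i\le-1$, and $\xi_i\le1/e$ when $\delta_i\ge1$.
When $|\delta_i|\le1$, use $e^{-\delta_i}-1+\delta_i\le\delta_i^2$ and $|\xi_i-1|\ge|\delta_i|/2$.
$\quad\square$

\section{Optimality of Individual Testing}

\textbf{Theorem 2.}\quad
\textit{There is an absolute constant $\alpha>0$ such that $\NT(t,s)=t$ whenever $2\le s<t\le\alpha s^3$.}

\medskip
The plan is as follows. Given any set of at most $s/2$ defectives, most further elements must add nearly the same
mean number of positive responses (Step~1). But the overlaps of the codewords cannot be nearly constant
(Steps~2 and~3). So the added numbers drift apart as the set grows (Step~4).
The Welch bound alone does not give Step~3 when $N$ is close to $t$, as symmetric designs show.
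Step~2 supplies what is missing, by looking at codewords that share a row.

\medskip
\textbf{Proof.}\quad
Bounded strengths are covered by decreasing $\alpha$. So let $s_0$ be large, and take a threshold
$s_0$-code with $N_0<t_0$ and $t_0$ minimal. We may assume $t_0\le s_0^3$.
We have $t_0>s_0+1$, since otherwise every codeword has a row of its own.
No row has weight one, since it could be deleted together with its column.
Hence each one of a codeword can be covered by another codeword, and the disjunctive property gives,
with $s_0$ in place of $s$,
\begin{equation}\label{new}
Z(S)-Z(S\cup\{c\})>j\qquad\text{if }c\notin S,\ |S|\le s-j,\ j\ge0 .
\end{equation}
Adding elements one at a time, we obtain $t_0>N_0\ge s_0^2/2$.
Lemma~1 now yields a threshold $s$-code with $N<t$ and $t\ge2500s^2$ that satisfies~\eqref{sparse}
and inherits~\eqref{new}. It suffices to refute $t\le\kappa s^3$ for a small absolute constant $\kappa$.

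We choose constants in the order $\gamma_0,\gamma,M,H,\kappa$. In this proof the $o(\cdot)$ and $O(\cdot)$ terms
may depend on them. For a set $A$ with $|A|\le s/2$, use~\eqref{VgD} with $\nu=\mu$, $k=0$, $n=s-|A|$.
The assumptions of Lemma~3 hold. Put $u_i\eq V_i/(1-p_i)^2=(1+o(1))V_i$ and
$$
y(c)\eq\frac{sD(c)}g,\qquad\theta(c)\eq\frac sg\sum_iu_ip_ix_i(c),\qquad
K(a,c)\eq\sum_iu_i(x_i(a)-p_i)(x_i(c)-p_i).
$$
Apply~\eqref{new} with $j=\lceil\sqrt s\rceil$ to a uniform $c$ and to $A$ together with $n-j$ uniform elements.
It gives $\sum_iz_i(A)(1-p_i)^{n-j}p_i\ge j/2$. By~\eqref{sparse}, $g\ge\sqrt s/3$.

\medskip
\textit{Step 1. For an absolute constant $C_1\ge1$, and for every distribution $\sigma\le2\mu$,}
\begin{equation}\label{step1}
\frac1t\sum_{c\notin A}y(c)_-^2\le C_1,\qquad\frac1t\sum_c|y(c)|\le C_1,\qquad
\sum_ju_j(\sigma_j-p_j)^2\le\frac{C_1g}{s^2}.
\end{equation}
For the first bound, apply Lemma~3(a) to the vector $\Lambda$ that vanishes on $A$, is proportional to $y_-$
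elsewhere, and has $\|\Lambda\|=1/(80\sqrt t)$. The second follows, since $y\ge-s$, $s|A|\le t$ and $\sum_cy(c)=0$.
For the third, apply Lemma~3(b) to $\sigma/80$ and to $(2\mu-\sigma)/80$.

Put $C_0\eq e^{200}$, $\gamma_0\eq1/(14C_0)$, $\gamma\eq\gamma_0/40$, $M\eq C_1/\gamma$ and $H\eq50(M+2)$.
By~\eqref{step1}, the set $U_0\eq\{c\notin A:|y(c)|\le M\}$ has at least $(1-2\gamma)t$ elements.

\medskip
\textit{Step 2. Let $R\subset U_0$ consist of $d$ codewords with a one in row $i$, where
$g/2\le u_id\le2g$ and $d\le s^2/(64H)$. If $\sigma$ is uniform on $R$, then}
\begin{equation}\label{pencil}
\sum_{j\ne i}u_j(\sigma_j-p_j)^2\ge\gamma_0\,g/d .
\end{equation}
Let $m\eq\lfloor\sqrt{Hd}\rfloor\le s/8$. Since $d\ge g/2\to\infty$, we have $m\to\infty$, $m=o(d)$
and $m^2/d\to H$. Within this step put
$$
\delta_j\eq m\,\frac{\sigma_j-p_j}{1-p_j},\qquad\xi_j\eq(1-\delta_j/m)^m,\qquad
W\eq\sum_{j\ne i}V_j\delta_j^2=m^2\sum_{j\ne i}u_j(\sigma_j-p_j)^2 .
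$$
It is enough to prove $W\ge\gamma_0Hg$, so assume $W\le Hg$. As $R\subset U_0$, we have
$|\sum V_j\delta_j|\le Mg$ and $\sum V_j\sigma_j=(1+o(1))g$.

Call row $j$ \textit{light} if $\delta_j\le1/2$. Light rows have $\sigma_j=o(1)$ and $\xi_j\ge1/2$.
The other rows, among them row $i$, contribute at most $1+(4\max_j p_j+2/m)W=o(g)$ to $\sum V_j\sigma_j$.
Let $(1-p_j)^l\pi_j(l)$ be the probability that a random $l$-subset of $R$ does not cover row $j$.
Lemma~2, applied to $A$ and to its unions with such subsets, gives
\begin{equation}\label{two}
\sum V_j\pi_j(m)\ge Z^*\ge\sum V_j-2g,\qquad
\sum V_j(1-p_j)^2\pi_j(2m)\le Z^*\le\sum V_j .
\end{equation}
Always $\pi_j(m)\le\xi_j$. For light rows and $l\in\{m,2m\}$,
$$
\pi_j(l)=\xi_j^{l/m}\prod_{r=0}^{l-1}\Big(1-\frac{\sigma_j\,r}{(1-\sigma_j)(d-r)}\Big)
=\xi_j^{l/m}\Big(1-(1+o(1))\frac{l^2\sigma_j}{2d}\Big).
$$
In particular, $\pi_j(m)\le\xi_j-H\sigma_j/5$ for light rows. So the first part of~\eqref{two} gives
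$\sum V_j(\xi_j-1+\delta_j)\ge(H/6-M-2)g$. Row $i$ contributes at most $u_im=o(g)$, whence
\begin{equation}\label{conv}
\sum_{j\ne i}V_j(\xi_j-1+\delta_j)\ge Hg/7 .
\end{equation}
Next, $1-2\delta_j+(\xi_j-1)^2\le\xi_j^2\le2+2(\xi_j-1)^2$. Thus for light rows
$$
(1-p_j)^2\pi_j(2m)\ge\xi_j^2(1-3H\sigma_j-2p_j)\ge1-2\delta_j+\tfrac12(\xi_j-1)^2-6H\sigma_j-4p_j .
$$
For the other rows the left side is at least $0\ge1-2\delta_j$. The second part of~\eqref{two} therefore gives
$\sum_{\text{light}}V_j(\xi_j-1)^2\le14Hg$.

Finally, $\xi_j-1+\delta_j$ is at most $C_0\delta_j^2$ if $\delta_j\ge-200$, and at most $(\xi_j-1)^2/200$
otherwise. So~\eqref{conv} gives $Hg/7\le C_0W+0.07Hg$, and $W\ge\gamma_0Hg$.

\medskip
\textit{Step 3. There are $\ell\ge1$ and $U\subset U_0$ such that $\theta\le\ell$ on $U$ and,
for an absolute constant $\gamma_1>0$ that does not depend on $\kappa$,}
\begin{equation}\label{var}
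\sum_{a,c\in U,\ a\ne c}K(a,c)^2\ge\gamma_1\ell\,tg^2 .
\end{equation}
Let $\ell$ be the least of $1,4,16,\dots$ for which at most $\gamma t/\sqrt\ell$ elements of $U_0$ have
$\theta>\ell$. Delete these elements to get $U$, so that $|U|\ge(1-3\gamma)t$. Put
$$
d_{ij}\eq\sum_{c\in U}x_i(c)x_j(c),\qquad d_i\eq d_{ii},\qquad e_i\eq\frac{u_id_i}g,\qquad
P\eq\sum_{i,j}u_iu_j(d_{ij}-d_ip_j)^2,
$$
and set $e_i=d_i=0$ for $N<i\le t$. Call $i$ \textit{good} if $1/2\le e_i\le2$ and $d_i\le s^2/(64H)$.
The terms $j=i$ of $P$, together with~\eqref{pencil} for good $i$, give
$$
P/g^2\ge(1-o(1))\sum e_i^2+\frac{\gamma_0}2\,\#\{\text{good }i\}.
$$
Since $\sum e_i=(1+o(1))|U|$, we have $\sum e_i^2\ge(1-7\gamma)t+\sum_{i=1}^t(e_i-1)^2$.
By~\eqref{sparse}, at most $16(64H\kappa)^2t\le\gamma t$ rows have $d_i>s^2/(64H)$.
Every other index is good or has $(e_i-1)^2\ge1/4$. This proves the first of the bounds
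\begin{equation}\label{P}
P\ge(1+\gamma_0/4)\,tg^2,\qquad P\ge\gamma^2\ell\,tg^2/300 .
\end{equation}
For the second we may assume $\ell>1$. Then at least $\gamma t/\sqrt\ell$ elements of $U$ have $\theta>\ell/4$,
so~\eqref{sparse} gives
$$
\gamma t\sqrt\ell/4\le\sum_{c\in U}\theta(c)=s\sum e_ip_i\le4\Big(t\sum e_i^2\Big)^{1/2}.
$$

Let $\sigma$ be uniform on $U$, and let $K_U$ be the restriction of $K$ to $U\times U$.
Multiply $K_U$ on both sides by the orthogonal projection onto the vectors with zero sum.
This replaces $p_i$ by $\sigma_i$ in the two brackets defining $K$, and does not increase the Frobenius norm.
So $\|K_U\|_F^2\ge\sum_{i,j}u_iu_j(d_{ij}-d_i\sigma_j)^2$, and by the triangle inequality
$$
\sqrt P\le\|K_U\|_F+\Big(\sum_iu_id_i^2\cdot\sum_ju_j(\sigma_j-p_j)^2\Big)^{1/2}.
$$
Here $\sum u_id_i^2\le t\sum u_ip_id_i\le\ell t^2g/s$. By~\eqref{step1} and~\eqref{P}, the product in the last
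bracket is at most $C_1\kappa\ell tg^2\le300C_1\kappa\gamma^{-2}P$.
For small $\kappa$ we get $\|K_U\|_F^2\ge P/(1+\gamma_0/8)$.
Since $0\le K(c,c)\le(1+o(1))g$ on $U$, the diagonal contributes at most $(1+o(1))P/(1+\gamma_0/4)$.
A fixed fraction of $P$ remains, and~\eqref{P} gives~\eqref{var}.

\medskip
\textit{Step 4. A bounded function of $A$ grows too fast.}
Let $\varphi(y)\eq y^2$ for $y\le2M$ and $\varphi(y)\eq4My-4M^2$ for $y\ge2M$.
This function is convex, and $0\le\varphi(y)\le y_-^2+4M|y|$. By~\eqref{step1},
\begin{equation}\label{Phi}
0\le\Phi(A)\eq\frac1t\sum_{c\notin A}\varphi(y(c))\le C_1(1+4M).
\end{equation}
Let $|A|\le s/2-1$. For every $a\in[t]$ put
$$
g_a\eq\sum_iu_i(1-x_i(a))p_i,\qquad
y_a(c)\eq\frac s{g_a}\sum_iu_i(1-x_i(a))(x_i(c)-p_i)=\frac{s\,(D(c)-K(a,c))}{g_a}.
$$
For $a\notin A$ these are the quantities $g$ and $y$ of the set $A\cup\{a\}$.
The weights $\omega(a)\eq g_a/(tg)\le2/t$ sum to one, and $\sum_a\omega(a)y_a(c)=y(c)$. Write
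$$
h(a,c)\eq y_a(c)-y(c),\qquad
\varphi(y_a(c))=\varphi(y(c))+\varphi'(y(c))\,h(a,c)+r(a,c),
$$
where $r(a,c)\ge0$. We have $y_c(c)=-s$, $\;\varphi(y)\le y\varphi'(y)$ and $|\varphi'(y)|\le2|y|$.
So for $a=c$ the first two terms on the right sum to at most $2s|y(c)|$. Consequently
\begin{equation}\label{mart}
\sum_{a\ne c}\omega(a)\varphi(y_a(c))\ge\varphi(y(c))-\frac{4s}t|y(c)|+\sum_{a\ne c}\omega(a)r(a,c).
\end{equation}

Let $a,c\in U$. Then $g_a=g(1+O(\ln s/s))$ and $-K(a,c)\le(\theta(a)+\theta(c))g/s$. Hence
$$
h(a,c)=-sK(a,c)/g_a+O(\ln s/s)\le3\ell .
$$
Since $|y(c)|\le M$, we have $r=h^2$ if $y_a(c)\le2M$, and $r\ge Mh>0$ otherwise. In both cases $r\ge h^2/(3\ell)$.
By~\eqref{var},
$$
\frac1t\sum_{c\notin A}\sum_{a\ne c}\omega(a)r(a,c)\ge\frac{\gamma_1s^2}{12\,t}-O\Big(\frac{\ln^2s}{s^2}\Big).
$$
For $a\in A$ we have $y_a(c)+s=(y(c)+s)(1+O(\ln s/s))$, so $\frac1t\sum_{c\notin A}\varphi(y_a(c))=O(\ln^2s)$
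by~\eqref{step1}. These $a$ have total weight at most $s/t$.
Sum~\eqref{mart} over $c\notin A$, divide by $t$, and remove the terms with $a\in A$.
All the errors are $o(s^2/t)$, because $t\le s^3$. Thus
$$
\sum_{a\notin A}\omega(a)\,\Phi(A\cup\{a\})\ge\Phi(A)+\frac{\gamma_1s^2}{13\,t}.
$$
So adding a suitable element raises $\Phi$ by at least $\gamma_1/(13\kappa s)$.
Starting from $A=\emptyset$ and doing this $\lfloor s/2\rfloor$ times contradicts~\eqref{Phi} when $\kappa$ is small.
$\quad\square$

\section{Upper Bounds on the Number of Saved Tests}

\textbf{Theorem 3.}\quad
\textit{There is an absolute constant $\beta>0$ such that for all $2\le s<t$,}
$$
t-\NT(t,s)\le\frac{t^2}{\beta s^3\ln s}.
$$

When $t-N$ is large, many codewords $\x(c)$ are combinations of the others with small coefficients.
Such a relation gives two distributions of the defectives, both close to uniform, under which $c$ adds
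noticeably different numbers of positive responses. Lemma~3 forbids this.
The factor $\ln s$ appears because the likelihood ratios may have second moments as large as a small power of~$s$.

\medskip
\textbf{Proof.}\quad
Take a threshold $s_0$-code with $N_0<t_0$. By decreasing $\beta$ we may assume that $s_0$ is large and
$t_0\le s_0^3\ln s_0$. By Theorem~2, $t_0>\alpha s_0^3$. Apply Lemma~1, and put $\varepsilon\eq1-N/t$ for the
shortened code. Since $t_0-N_0\le\varepsilon t$, it suffices to refute
\begin{equation}\label{ass}
t<\kappa\,\varepsilon s^3\ln s
\end{equation}
for a small absolute constant $\kappa\le\alpha$. As $t\ge\alpha s^3$, inequality~\eqref{ass} gives
$\varepsilon\ge1/\ln s$ and $t=s^{3+o(1)}$.
We first choose a large constant $H$ and then $\kappa$. The constants $C$ depend on neither, while
the $o(\cdot)$ terms may depend on both.

\medskip
\textit{Step 1. Linear relations.}
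Let $\Pi$ be the orthogonal projection onto $\{q\in\mathbb R^t:Xq=0,\ \sum_aq(a)=0\}$.
Its trace is at least $\varepsilon t-1$, so $U_0\eq\{c:\Pi_{cc}\ge\varepsilon/2\}$ has at least
$\varepsilon t/3$ elements. For $c\in U_0$ put $q_c(c)\eq0$ and $q_c(a)\eq-\Pi_{ac}/\Pi_{cc}$ for $a\ne c$. Then
\begin{equation}\label{rel}
\sum_aq_c(a)\x(a)=\x(c),\quad\sum_aq_c(a)=1,\quad\sum_aq_c(a)^2\le\frac2\varepsilon,\quad
\sum_{c\in U_0}q_c(a)^2\le\frac4{\varepsilon^2}.
\end{equation}

Let $\nu$ be uniform on $U_0$, so that $\nu_i\le3p_i/\varepsilon\le s^{-1+o(1)}$.
Put $k\eq\lfloor s/1000\rfloor$ and $n\eq s-k$. Let $V_i$, $g$, $D$ be given by~\eqref{VgD} for the empty set
and these $k$, $n$, $\nu$. From now on $A$ is a sequence of $k$ independent uniform elements of $[t]$.
Define $g_A$ and $D_A$ by~\eqref{VgD} from the weights $V_{A,i}\eq z_i(A)(1-\nu_i)^n$.
Then $\E g_A=g$, and~\eqref{sparse} gives $V_{A,i}\le s^{0.02}V_i$.
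Lemma~3 applies to the weights $V_i$. It applies to the weights $V_{A,i}$ if $A$ has at most three repetitions,
which fails with probability at most $(k^2/t)^4=s^{-4+o(1)}$.

Apply Lemma~3(a) to the restriction of $\nu/80$ to $\{D<0\}$. It shows that the $\nu$-mean of $D_-$, and hence
of $D_+$, is at most $Cg/s$. So $D\le Cg/s$ on a set $U\subset U_0$ with $|U|\ge|U_0|/2$.
Below, $\avg$ is the average over $c\in U$. For $\Lambda\ge0$ supported on $U$, Lemma~3(d) gives
\begin{equation}\label{over}
\sum V_i(\delta_i-1)_+\le Cg\qquad\text{if }[\Lambda]_\emptyset\le1/40 .
\end{equation}
Combine this with parts (a) and (c) for the weights $V_{A,i}$, and rescale $\Lambda$.
For $A$ with at most three repetitions and every $\Lambda\ge0$ supported on $U$, we obtain
\begin{equation}\label{both}
-C[\Lambda]_A\,\frac{g_A}s\le\sum_c\Lambda(c)D_A(c)\le Cs^{0.02}[\Lambda]_A\,\frac gs .
\end{equation}

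\medskip
\textit{Step 2. Two distributions.}
Let $\eta\eq H/s^2$ and $\chi\eq32\eta^2t/\varepsilon\le32H^2\kappa\ln s/s$.
For $c\in U$ put $f_c(a)\eq4\eta t|q_c(a)|$ if this number is at least $1$, and $f_c(a)\eq0$ otherwise.
Then $f_c\le f_c^2$, and~\eqref{rel} gives
\begin{equation}\label{f}
m_c\eq\frac1t\sum_af_c(a)\le\frac1t\sum_af_c(a)^2\le\chi,\qquad
\max_a\,\avg f_c(a)^2\le s^{-1+o(1)} .
\end{equation}
Define
$$
\mu'_c(a)\eq\frac{1+f_c(a)}{(1+m_c)\,t},\qquad\mu''_c\eq(1-\eta)\mu'_c+\eta q_c .
$$
Both are probability distributions, since $(1-\eta)\mu'_c\ge(1+f_c)/(2t)\ge\eta|q_c|$.
Both give $c$ mass at most $1/t$. Moreover $t\|\mu'_c-\mu\|^2\le\chi$ and $t\|\mu''_c-\mu\|^2\le4\chi$.
Let $L'_c(A)$ and $L''_c(A)$ be the densities of their $k$-th powers with respect to the law of $A$.
For small $\kappa$, both have second moment at most $(1+4\chi)^k\le s^{0.02}$. We compare
$$
I'\eq\avg\E\,L'_c(A)D_A(c)\qquad\text{and}\qquad I''\eq\avg\E\,L''_c(A)D_A(c).
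$$
Since $|D_A(c)|\le2s^{0.02}g$ on $U$, the Cauchy--Schwarz inequality shows that an event of probability
$s^{-4+o(1)}$ contributes $o(g/s)$ to $I'$ and $I''$. We discard such events below.
If $\Lambda(c)$ is $L'_c(A)/|U|$ or $L''_c(A)/|U|$, then $\E\|\Lambda\|^2\le s^{0.02}/|U|$ and
$\E\Lambda(A)\le k/t$. Hence
\begin{equation}\label{small}
\E\big(s\|\Lambda\|+s\Lambda(A)\big)\le s^{-0.4}.
\end{equation}

By~\eqref{rel}, the masses of row $i$ satisfy the exact identity
\begin{equation}\label{id}
\mu''_{c,i}=(1-\eta)\mu'_{c,i}+\eta x_i(c).
\end{equation}
So $1-\mu''_{c,i}=(1-\eta)(1-\mu'_{c,i})$ if $x_i(c)=1$, and $1-\mu''_{c,i}\ge1-\mu'_{c,i}$ otherwise.
When the entries of $A$ have law $\rho$, the mean of $D_A(c)$ is
$\sum_i(1-\rho_i)^k(1-\nu_i)^{n-1}(x_i(c)-\nu_i)$. Therefore
$$
I''\le(1-\eta)^kI'-\big(1-(1-\eta)^k\big)\sum_i\nu_i(1-\nu_i)^{n-1}\avg\,(1-x_i(c))(1-\mu'_{c,i})^k .
$$
We have $\avg x_i(c)\le2\nu_i=o(1)$, and $\avg(\mu'_{c,i}-p_i)_+\le p_is^{-1+o(1)}=o(1/k)$ by~\eqref{f}.
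So the last average is at least $(1-o(1))(1-p_i)^k$, and
\begin{equation}\label{gap}
I''\le(1-\eta)^kI'-(1-o(1))\,\frac{Hg}{1000\,s}.
\end{equation}
It remains to show that $I''\ge-Cg/s$ and $I'\le Cg/s$. For large $H$ this contradicts~\eqref{gap}.

\medskip
\textit{Step 3. The bound $I''\ge-Cg/s$.}
Take $\Lambda(c)=L''_c(A)/|U|$. By~\eqref{id}, $\mu''_{c,i}\ge(1-\eta-\chi)p_i$. Hence
$$
\E\,|\Lambda|\,g_A=\avg\sum_i\nu_i(1-\nu_i)^{n-1}(1-\mu''_{c,i})^k\le(1+o(1))g .
$$
With~\eqref{small} and $g_A\le s^{0.02}g$, this gives $\E\,[\Lambda]_Ag_A\le(1+o(1))g$.
Now use the left side of~\eqref{both}.

\medskip
\textit{Step 4. The bound $I'\le Cg/s$.}
The right side of~\eqref{both} loses a factor $s^{0.02}$. We remove it by using $f_c\ge0$,
through a coupling that plays the part of Harris's inequality~\cite{harris}.
For a sequence $B$ of any length put
$$
\Lambda_B(c)\eq\frac1{|U|}\min\Big\{s^{0.1},\ (1+m_c)^{-k}\prod_{a\in B}(1+f_c(a))\Big\},\qquad c\in U .
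$$
The remainder $L'_c(A)/|U|-\Lambda_A(c)$ is nonnegative, and its expected total mass is at most $s^{0.02-0.1}$.
By~\eqref{both} and~\eqref{small}, it contributes at most $o(g/s)$ to $I'$.

By~\eqref{f}, each $a$ has $f_c(a)\ne0$ for at most a fraction $s^{-1+o(1)}$ of the $c\in U$.
So inserting or changing one entry of $B$ changes $|\Lambda_B|$ by at most $d=s^{-0.9+o(1)}$.
McDiarmid's inequality~\cite{mcd} states that a function of $k$ independent variables, which changes by at most $d$
when one of them is changed, exceeds its mean by $x$ with probability at most $\exp(-2x^2/(kd^2))$.
Call $A$ \textit{regular} if it has at most three repetitions and $|\Lambda_A|\le3/2$.
Since $\E|\Lambda_A|\le1$, irregular sequences have probability at most $s^{-4+o(1)}$, and we discard them.

Let $\delta_i(B)$ be the number $\delta_i$ for the vector $\Lambda_B/80$.
The cap $s^{0.1}$ gives $[\Lambda_A]_A\le2$ for regular $A$. So Lemma~3(c) yields
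\begin{equation}\label{last}
\frac b{80}\sum_c\Lambda_A(c)D_A(c)\le Cg_A+\sum_iz_i(A)(1-\nu_i)^n(\delta_i(A)-2)_+ .
\end{equation}

Let $B$ consist of $k+\lceil\ln^2s\rceil$ independent uniform elements, and fix a row $i$.
By~\eqref{sparse} and Markov's inequality, with probability at least $1/2$ the sequence $B$ has at least $k$ entries
$a$ with $x_i(a)=0$. Given this event, the first $k$ of them form a sequence $A'$ whose law is that of $A$
conditioned on $z_i(A)=1$. We have $\Lambda_{A'}\le\Lambda_B$ and
$|\Lambda_B|-|\Lambda_{A'}|\le s^{-0.9+o(1)}$. Since $b\nu_i\le s^{o(1)}$, it follows that
$\delta_i(A')\le\delta_i(B)+1$. If $A'$ is regular, then also $[\Lambda_B]_\emptyset\le2$. Thus
$$
\E\big[\mathbf 1\{A\text{ regular}\}\,z_i(A)(\delta_i(A)-2)_+\big]
\le2(1-p_i)^k\,\E\big[\mathbf 1\{[\Lambda_B]_\emptyset\le2\}\,(\delta_i(B)-1)_+\big].
$$
Multiply by $(1-\nu_i)^n$ and sum over $i$. By~\eqref{over} the result is at most $Cg$.
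Averaging~\eqref{last} over regular $A$ gives $I'\le Cg/s$.
$\quad\square$

\medskip
\textbf{Corollary 1.}\quad
\textit{The bounds~\eqref{main} hold. For every fixed $K$ and all $2\le s<t\le s^K$,}
$$
\NT(t,s)=\Theta\big(\min\{t,\ s^3\ln s\}\big),
$$
\textit{where only the constant in the upper bound depends on $K$.}

\textbf{Proof.}\quad
The upper bounds come from the identity matrix and Theorem~1, where $\ln\frac{et}{s+1}=(2+o(1))\ln s$
for $t$ of order $s^3\ln s$. The lower bounds in~\eqref{main} restate Theorems~2 and~3.
Theorem~3 also gives $\NT(t,s)\ge t/2$ for $t\le\frac\beta2s^3\ln s$.
Finally, $\NT(t,s)$ is at least $s+1$ and does not decrease with $t$.
$\quad\square$

\medskip
So for polynomial $t$, no construction improves the order given by the better of individual testing and
random coding. This differs from ordinary disjunctive codes, where the Kautz--Singleton length $O(s^2)$
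beats the usual random coding bound $O(s^2\ln t)$ by a logarithmic factor.

The paper~\cite{dvps} considers thresholds proportional to the length.
For such thresholds, the logarithm is needed even to save one test.

\medskip
\textbf{Corollary 2.}\quad
\textit{There is an absolute constant $\beta'>0$ such that every threshold $s$-code with threshold $T$ and
$N<t$ satisfies $N^2\ge\beta'\,T s^3\ln s$. In particular, if $T\ge\tau N$, then $N\ge\beta'\tau s^3\ln s$.}

\textbf{Proof.}\quad
Delete columns so that $t=N+1$. For $s<6$ the claim follows from $T<N$, and for $T\le3s$ from Theorem~2.
Otherwise split $s+1$ codewords into three groups of size at most $s/2$. One group covers at least $T/3$ rows.
Shortening by it gives a code of strength at least $s/2$ whose size exceeds its length by at least
$T/3-s/2\ge T/6$. Apply Theorem~3 to this code.
$\quad\square$

\medskip
For unrestricted thresholds, our bounds on $t^*(s)$ differ by a factor of order $\ln s$, and we have not
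closed this gap. Corollary~2 proves the following inequality for codes with $T\ge s^3$.
We leave the general case open.

\medskip
\textbf{Hypothesis.}\quad
\textit{For an absolute positive constant, $\;t^*(s)\ge\mathrm{Const}\cdot s^3\sqrt{\ln s}$.}

\end{document}
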